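\documentclass[11pt,fleqn]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\let\geq\geqslant
\let\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\opt}[1]{\tau_{M}(#1)}
\newcommand{\con}[1]{\tau_{M/e}(#1)}
\newcommand{\del}[1]{\tau_{M\setminus e}(#1)}

\begin{document}

\title{Tropical Kirchhoff's Formula by Breaking a Tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Let $e$ be an element of a finite matroid with real weights, and
  suppose that $e$ is neither a loop nor a coloop. The tropical
  Kirchhoff formula of Jukna and Seiwert uses the min-max weight of
  $e$ to express the minimum weight of a basis after $e$ is contracted
  or deleted. We give a short proof of this formula: reset the weight
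  of $e$ to its min-max weight, and break the resulting tie in the
  greedy rule once in favor of $e$ and once against it. One optimal
  basis then contains $e$ and another avoids it, and the formula
  follows. The whole argument, including the greedy rule, is derived
  from the matroid axioms.
\end{abstract}

\maketitle

\section{Introduction}

In the \emph{minimum weight basis problem}, the elements of a matroid
$M=(E,\I)$ carry weights $x:E\to\RR$, and one asks for the smallest
total weight $\opt{x}$ of a basis. The greedy algorithm solves this
problem no matter how it orders elements of equal weight
(Rado~\cite{rado}, Gale~\cite{gale}, Edmonds~\cite{edmonds}).

Jukna and Seiwert~\cite{js} determined what happens to $\opt{x}$ when
an element $e$, neither a loop nor a coloop, is contracted or deleted.
Their answer is a tropical counterpart of Kirchhoff's formula for
effective conductance. It involves the \emph{min-max weight} and the
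\emph{bottleneck weight} of $e$, which are, respectively,
\[
  x[e]:=\min_{\substack{C\text{ circuit}\\ e\in C}}\ \max_{f\in C-e}\ x(f)
  \qquad\text{and}\qquad
  x\{e\}:=\min\{x(e),x[e]\}\,.
\]
Their proof fixes an optimal basis, locates $x[e]$ in a fundamental
cut or a fundamental circuit according to whether $e$ lies in this
basis, and identifies a next best basis in each case. It relies on the
symmetric and the bijective basis exchange theorems. The same authors
later proved the contraction formula more directly for graphs with
nonnegative weights~\cite{js-sort}. The general formula can also be
extracted from an earlier integral identity of Janson and
Sorkin~\cite{janson}. We discuss these two arguments in
Remarks~\ref{rem:integral} and~\ref{rem:graphs}.

In this note we show that the freedom to break ties is all that is
needed. The formula reduces to an identity in which the weight of $e$
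does not occur. So we may choose this weight, and for the choice
$x(e)=x[e]$ the identity just says that two greedy bases have the same
weight.

\section{Results}
\label{sec:results}

\paragraph{Contraction and deletion}
Let $M/e$ and $M\setminus e$ be the matroids obtained from $M$ by
contracting and by deleting $e$. The following is the main result
of~\cite{js}. It is stated there (as Theorem~1) for matroids without
loops and coloops; we need this assumption only for the element~$e$.

\begin{thm}[Tropical Kirchhoff's formula~\cite{js}]\label{thm:main}
  Let $M=(E,\I)$ be a matroid, and let $e\in E$ be neither a loop nor
  a coloop. Then every weighting $x:E\to\RR$ satisfies
  \begin{enumerate}
  \item[\rm (a)] $\con{x}=\opt{x}-x\{e\}$;
  \item[\rm (b)] $\del{x}=\opt{x}-x\{e\}+x[e]$.
  \end{enumerate}
\end{thm}

The weights may be negative and need not be distinct.

\medskip
\paragraph{Organization}
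Section~\ref{sec:prelim} fixes the terminology. In
Section~\ref{sec:lemma} we state the classical greedy rule in terms of
circuits and include its proof, so that no outside result is used.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}.

\section{Preliminaries}
\label{sec:prelim}

A \emph{matroid} $M=(E,\I)$ consists of a finite set $E$ and a
nonempty family $\I$ of its subsets, called \emph{independent}, which
is closed under taking subsets and allows \emph{augmentation}: if
$I,J\in\I$ and $|I|<|J|$, then $I+g\in\I$ for some
$g\in J\setminus I$. Here $I+g$ and $I-g$ stand for $I\cup\{g\}$ and
$I\setminus\{g\}$.

\medskip
\paragraph{Bases and circuits}
\emph{Bases} are maximal independent sets, and \emph{circuits} are
minimal dependent sets. By augmentation, all bases have the same size,
and every independent set can be extended to a basis using only
elements of any prescribed basis. A basis $B$ is \emph{optimal} if its
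weight $\sum_{f\in B}x(f)$ has the smallest possible value $\opt{x}$.

A \emph{loop} is an element lying in no basis, and a \emph{coloop} is
one lying in every basis. Let $e$ be neither. Adding $e$ to a basis
that avoids it creates a circuit containing $e$, and every circuit
containing $e$ has a second element. Hence $x[e]$ is well defined.

\medskip
\paragraph{Contraction and deletion}
For such an element $e$, the bases of $M/e$ are the sets $B-e$, where
$B$ is a basis of $M$ containing $e$, and the bases of $M\setminus e$
are the bases of $M$ avoiding $e$. Therefore
\begin{equation}\label{eq:rec}
  \opt{x}=\min\big\{\con{x}+x(e),\ \del{x}\big\}\,,
\end{equation}
where the first term is the least weight of a basis containing $e$,
and the second is the least weight of a basis avoiding~$e$.

\section{Main lemma}
\label{sec:lemma}

Our only tool is the following well-known form of the greedy rule. For
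graphs, it amounts to applying the ``red rule'' of
Tarjan~\cite{tarjan} to all cycles at once; see also Maggs and
Plotkin~\cite{maggs}.

\begin{lem}[Greedy rule]\label{lem:greedy}
  List the elements of a matroid in order of nondecreasing weight,
  breaking ties arbitrarily. Then the set $G$ of elements that are not
  last in any circuit is an optimal basis.
\end{lem}

\begin{proof}
  The set $G$ contains no circuit, so it is independent. Among the
  optimal bases, choose $B$ with the smallest sum of positions in the
  list. It suffices to show $B\subseteq G$, because then $B=G$ by the
  maximality of~$B$.

  Suppose that some $f\in B$ is last in a circuit $C$. Extend the
  independent set $C-f$ to a basis $A$ using elements of $B$. Then
  $f\notin A$, since $C$ is dependent. Augmenting $B-f$ from $A$ thus
  gives a basis $B-f+g$ with $g\in A\setminus B\subseteq C-f$. As $g$
  precedes $f$, this basis is no heavier than $B$ and has a smaller
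  sum of positions, contradicting the choice of~$B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first show that
\begin{equation}\label{eq:key}
  \del{x}=\con{x}+x[e]\,.
\end{equation}
None of these three quantities depends on $x(e)$. So, in proving
\eqref{eq:key}, we may assume that $x(e)=x[e]$. Apply
Lemma~\ref{lem:greedy} to two lists.
\begin{itemize}
\item Put $e$ \emph{first} among the elements of weight $x[e]$. Every
  circuit containing $e$ has another element of weight at least
  $x[e]$, and this element comes after $e$. So $e$ is last in no
  circuit, and some optimal basis \emph{contains}~$e$.
\item Put $e$ \emph{last} among the elements of weight $x[e]$. In some
  circuit containing $e$, all weights are at most $x[e]$. So $e$ is
  last in this circuit, and some optimal basis \emph{avoids}~$e$.
\end{itemize}
Hence the two terms of the minimum in \eqref{eq:rec} are equal, which
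is \eqref{eq:key}.

Now let $x(e)$ be arbitrary. Substituting \eqref{eq:key} into
\eqref{eq:rec} gives
\[
  \opt{x}=\con{x}+\min\{x(e),x[e]\}=\con{x}+x\{e\}\,.
\]
This is (a), and substituting (a) into \eqref{eq:key} gives (b). \qed

\begin{rem}[Relation to the original proof]
  The intermediate statements above are known. In~\cite{js}, identity
  \eqref{eq:key} is noted as a consequence of the formula, and
  Theorem~5(3) says that $x(e)=x[e]$ holds exactly when $e$ lies in
  some but not all optimal bases. Both are derived from the main lemma
  of that paper. Such elements had been characterized earlier, in
  terms of ranks, by Cechl\'arov\'a and Lacko~\cite{lacko}. Our
  simplification is the observation that this one borderline case can
  be read off from the greedy rule, and that it implies the entire
  formula. Fundamental cuts, next best bases and the two refined
  exchange theorems are then no longer needed.
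\end{rem}

\begin{rem}[Thresholds and integrals]\label{rem:integral}
  In auction theory, $\del{x}-\con{x}$ is familiar as the threshold
  weight at which $e$ drops out of the optimal solutions
  (see~\cite[Section~2]{janson}), and our choice of $x(e)$ follows
  this point of view. For nonnegative weights, Janson and
  Sorkin~\cite[Lemma~3.4 and Remark~5.1]{janson} analyze the greedy
  algorithm to express $\opt{x}$ as an integral, and deduce that the
  threshold equals
  \[
    \int_0^\infty\big(r(E_t+e)-r(E_t-e)\big)\,dt\,,
  \]
  where $r$ is the rank function and $E_t=\{f\colon x(f)\leq t\}$. One
  obtains \eqref{eq:key} from this by translating the integrand into a
  condition on circuits, and then shifting the weights to allow
  negative values. That route also starts from the greedy algorithm;
  breaking the tie replaces all of its later steps.
\end{rem}

\begin{rem}[Exchange arguments]\label{rem:graphs}
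  For graphs with nonnegative weights, Jukna and
  Seiwert~\cite[Lemma~1]{js-sort} prove an equivalent form of (a) as
  two opposite inequalities. One uses an exchange along a path in a
  tree, and the other an exchange across a cut. Both exchanges have
  matroid analogues, so their argument can be adapted to matroids. We
  need neither inequality and only the second exchange, and we use it
  solely to reprove the classical Lemma~\ref{lem:greedy}. This
  exchange is standard; it occurs in~\cite[Proposition~3]{js} and in
  the work of Ardila~\cite[Section~3]{ardila}. Ardila also lowers
  weights $x(e)>x[e]$ to $x[e]$, in order to construct the largest
  weighting below $x$ under which every element lies in an optimal
  basis.
\end{rem}

\end{document}
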